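# Linearly Convergent L21-Based Semi-Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rhodes and Jiang introduced regularized L21 semi-nonnegative matrix factorization (L21 SNF) and proved that each of their two updates does not increase the objective. We show that these updates can stall at non-stationary points on an open set of inputs, and we give a modified iteration for the same problem with much stronger guarantees. For every data matrix and every initialization, the reconstructions converge at a polynomial rate to a stationary reconstruction for the exact nonsmooth loss. For almost every data matrix, they converge linearly from every initialization. We do not assume bounded iterates, nonzero residuals, strict complementarity or a planted model.

## 1 Background

Semi-nonnegative matrix factorization approximates a mixed-sign matrix $X\in\mathbb R^{m\times n}$ by a product $WH$, where $W\in\mathbb R^{m\times k}$ is arbitrary and $H\in\mathbb R^{k\times n}$ is nonnegative [2]. Following Kong, Ding and Huang [3], Rhodes and Jiang [1] measure the error by the sum of the Euclidean norms of the columns. For $\alpha\ge0$, their problem is

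$$
\text{minimize }\ J_\alpha(W,H)=\|X-WH\|_{2,1}+\tfrac\alpha2\|W\|_F^2\quad\text{subject to } H\ge0. \tag{1}
$$

Write $x_i,h_i,r_i$ for the columns of $X$, $H$ and $R=X-WH$. Put $D=\operatorname{diag}(1/|r_i|)$, $\Phi=W^TX$ and $\Omega=W^TW$. Their algorithm uses the updates

$$
H_{ji}\leftarrow H_{ji}\sqrt{\frac{(\Phi^+D+\Omega^-HD)_{ji}}{(\Phi^-D+\Omega^+HD)_{ji}}},\qquad
W\leftarrow XDH^T(\alpha I+HDH^T)^{-1}, \tag{2}
$$

where $\pm$ denotes positive and negative parts. Theorems 1 and 2 of [1] state that either update, with the other factor fixed, does not increase $J_\alpha$. They do not address the convergence of the iterates, their stationarity, or a rate.

Two obstacles prevent a direct strengthening. Problem (1) has no minimizer when $\alpha>0$ and $X\neq0$, and the updates (2) can stall when some columns are fitted exactly. Section 2 gives an algorithm that overcomes both, with trial steps of the same order of cost as a sweep of (2). For $1\le k<n$ and every initialization, Section 3 proves the following.

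1. The objective (1) decreases monotonically when $\alpha>0$. A stationarity residual at most $\varepsilon$ is reached in $O(\varepsilon^{-4})$ iterations, and in $O(\varepsilon^{-2})$ iterations if every $k+1$ columns of $X$ are independent (Theorem 1).
2. For **every** $X$, the whole sequence of reconstructions converges at a polynomial rate. Its limit comes from a KKT point of a relaxation of (1) with the same infimum (Theorem 2).
3. For $k<\min(m,n)$ and **almost every** $X$, the convergence is **linear** (Theorem 3).

Section 4 gives an open set of inputs on which (2) stalls while the new algorithm reaches the global infimum.

The closest results on robust factorization are those of Lerman, Li, Maunu and Zhang [4]. They prove linear convergence of a reweighted method from any start for the problem without sign constraints, assuming that a set of inliers lies exactly in a subspace and dominates the outliers. Theorem 3 covers almost all data, although it concerns stationarity rather than recovery.

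General composite optimization gives whole-sequence convergence for bounded prox-linear iterates, at the price of a convex subproblem per step [5], and for certain variable-smoothing schemes [6]. The first-order complexity bounds in [7, 8] are of order $\varepsilon^{-3}$, up to logarithms and in their respective stationarity measures. The genericity theory of Drusvyatskiy, Ioffe and Lewis [9] also perturbs the objective by a generic linear term, whereas here only the data may vary. We know of no earlier linear convergence theorem for (1) that holds for almost all data and all starts.

Several of our ingredients are known:

- The change of basis (5) is due to Gillis and Kumar [10].
- Eliminating $W$ is variable projection [11], which Poon and Peyré [12] combined with the variational form of a sum of norms.
- Adaptive lower bounds on reweighting parameters go back to [13].
- The finite-length argument follows [14], and the Łojasiewicz inequality is applied after a reparameterization, as in [15].

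The main new steps are the descent estimate that holds for arbitrary data (Lemma 3) and the generic error bound (Lemmas 5 and 6).

## 2 Variable-Projection L21 SNF

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ is the corresponding inner product, and $u=H^Te_1$ is the first row of $H$. Consider the relaxation

$$
\text{minimize }\ F(W,H)=\|X-WH\|_{2,1}\quad\text{subject to } u\ge0. \tag{3}
$$

A feasible pair is a *KKT point* of (3) if there are $\Lambda=[\lambda_1,\dots,\lambda_n]$ and $\gamma\in\mathbb R^n$ such that

$$
|\lambda_i|\le1,\quad \lambda_i^Tr_i=|r_i|,\quad \Lambda H^T=0,\quad W^T\Lambda=-e_1\gamma^T,\quad \gamma\ge0,\quad \gamma^Tu=0. \tag{4}
$$

For (1), the last four conditions are replaced by $\Lambda H^T=\alpha W$, $W^T\Lambda\le0$ and $\langle W^T\Lambda,H\rangle=0$.

Suppose $u>0$. Set $b_1=0$ and $b_j=\max_i H_{ji}^-/u_i$ for $j\ge2$. For every $s>0$, the pair

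$$
\widehat W=sW(I-be_1^T),\qquad \widehat H=s^{-1}(I+be_1^T)H \tag{5}
$$

satisfies $\widehat H\ge0$ and $\widehat W\widehat H=WH$.

**Proposition 1.** *For every $\alpha\ge0$, problems (1) and (3) have the same infimum. If $\alpha>0$, every KKT point of (1) has $W=0$; if also $X\ne0$, the infimum of (1) is not attained. A KKT point of (3) with $u>0$ is mapped by (5) to a KKT point of (1) with $\alpha=0$.*

**Proof.** Every feasible pair of (1) is feasible for (3), and $J_\alpha\ge F$. Conversely, perturb a feasible pair of (3) so that $u>0$, apply (5), and let $s\to0$.

At a KKT point of (1), $\alpha|W|^2=\langle W^T\Lambda,H\rangle=0$. If $\alpha>0$, a pair with $W\ne0$ is improved by rescaling. A pair with $W=0$ is improved by fitting one nonzero column exactly with a small $W$.

Finally, $u>0$ in (4) gives $\gamma=0$. The equations $W^T\Lambda=0$ and $\Lambda H^T=0$ are preserved by (5). $\square$

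Thus the natural object of a convergence theorem for (1) is the reconstruction $WH$, and (4) supplies the stationarity conditions for its limit.

For $\eta\in\mathbb R^n_{>0}$ and $H$ of rank $k$, write $z=(\eta,H)$ and $E=\operatorname{diag}(\eta)$, and define

$$
W=XE^{-1}H^T(HE^{-1}H^T)^{-1},\qquad R=X-WH,\qquad \Lambda=RE^{-1}.
$$

This is the second formula of (2) with $D=E^{-1}$ and no ridge term. It gives $\Lambda H^T=0$. Our *proxy loss* is

$$
\varphi(z)=\frac12\sum_i\Big(\eta_i+\frac{|r_i|^2}{\eta_i}\Big)\ \ge\ F(W,H).
$$

It depends on $H$ only through its row space. Since $W$ minimizes the weighted sum of squares, the gradient $p=\nabla_z\varphi=(g,G)$ and the gradient in the data are

$$
g_i=\tfrac12(1-|\lambda_i|^2),\qquad G=-W^T\Lambda,\qquad \nabla_X\varphi=\Lambda. \tag{6}
$$

A *state* is a pair $z=(\eta,H)$ with $\eta>0$, $HH^T=I$ and $u>0$. Call the coordinates $\eta_i$ and $u_i$ of $z$ *signed*, and the remaining coordinates *free*. The *stationarity residual* $\rho\ge0$ is defined by

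$$
\rho^2=\sum_a\rho_a^2,\qquad
\rho_a^2=\begin{cases}p_a\min(p_a,z_a),&a\text{ signed},\\ p_a^2,&a\text{ free}.\end{cases}
$$

> **Algorithm (VP-SNF).** Start from any state $z(0)$. For example, apply Gram–Schmidt to the rows of a positive matrix of rank $k$, and take any $\eta>0$. At time $t$, with $z=z(t)$:
>
> 1. Compute $W,\Lambda,p,\rho$. Define the lower bound $\ell_a$ to be $\min\{\eta_i,\rho^2/(2n)\}$ for the coordinate $\eta_i$, to be $u_i/2$ for the coordinate $u_i$, and to be $-\infty$ for a free coordinate.
> 2. Put $z^\tau_a=\max(z_a-\tau p_a,\ell_a)$ and $d(\tau)=\langle p,z-z^\tau\rangle$. Choose the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ such that $H^\tau$ has rank $k$ and $\varphi(z^\tau)\le\varphi(z)-\frac12d(\tau)$.
> 3. Obtain $z(t+1)$ from $z^\tau$ by applying Gram–Schmidt to the rows of $H^\tau$, in order.
>
> The output $(\widehat W(t),\widehat H(t))$ is (5) applied to $(W(t),H(t))$. For $\alpha=0$, take $s=1$. For $\alpha>0$, choose $s$ so that
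> $$\tfrac\alpha2|\widehat W(t)|^2=\varphi(z(t))-F(W(t),H(t))+2^{-t}.$$
> If $\alpha>0$ and $W(t)=0$, take $\widehat H(t)=0$ and any $\widehat W(t)$ of this norm.

Step 3 preserves $\varphi$ and the positivity of $u$, so all iterates are states. If $\rho=0$, then $p=0$ and the state no longer changes. Each trial value of $\tau$ costs $O((m+k)nk)$ arithmetic operations.

## 3 Proof of Convergence

Write $\varphi_t$ and $\rho_t$ for the values at $z(t)$, and put

$$
\Delta_t=\varphi_t-\varphi_{t+1},\qquad \mu_t=\min(1,\rho_0,\dots,\rho_t).
$$

Let $\sigma$ be the minimum of $|Xv|$ over unit vectors $v$ with at most $k+1$ nonzero entries. Thus $\sigma>0$ exactly when every $k+1$ columns of $X$ are independent.

The letter $C$ denotes quantities bounded by a fixed polynomial in $n$, $|X|$, $\varphi_0$ and $1/\min_i\eta_i(0)$. The letter $C_\sigma$ also allows polynomial dependence on $1/\sigma$. Constants in $O(\cdot)$, and positive constants $c$, may depend on the whole sequence under discussion.

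At a state with $\varphi\le\varphi_0$, we have $\sum_i\eta_i\le2\varphi_0$ and $|W|=|WH|\le|X|+\varphi_0$. Also $|\lambda_i|^2=1-2g_i\le1+2\rho$. Hence

$$
|z|+|W|\le C,\qquad |\Lambda|^2+|p|\le C(1+\rho). \tag{7}
$$

These bounds hold with any upper bound for $\varphi$ in place of $\varphi_0$. Our first lemma shows that $\rho$ measures stationarity for the nonsmooth loss itself.

**Lemma 1.** *Let $z$ be a state with $\varphi(z)\le\varphi_0$. If $(W',H')$ is feasible for (3) and lies at distance $\delta$ from $(W,H)$, then*

$$
F(W',H')\ge F(W,H)-\rho^2-C\rho\delta-\tfrac{\sqrt n}{2}\delta^2.
$$

**Proof.** Set $\bar\lambda_i=\lambda_i/|\lambda_i|$ if $g_i\le\eta_i$ and $\lambda_i\ne0$, and set $\bar\lambda_i=\lambda_i$ otherwise. Then $|\bar\lambda_i|\le1$ and $|\bar\Lambda-\Lambda|\le2\rho$.

The gap $|r_i|-\bar\lambda_i^Tr_i$ vanishes unless $g_i>\eta_i$. In that case it equals $\eta_i|\lambda_i|(1-|\lambda_i|)\le\eta_ig_i$, which is the contribution of $\eta_i$ to $\rho^2$.

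With $\delta W=W'-W$ and $\delta H=H'-H$,

$$
F(W',H')\ge\langle\bar\Lambda,R\rangle-\langle\bar\Lambda H^T,\delta W\rangle-\langle W^T\bar\Lambda,\delta H\rangle-\langle\bar\Lambda,\delta W\,\delta H\rangle .
$$

Replacing $\bar\Lambda$ by $\Lambda$ in the two middle terms costs at most $C\rho\delta$ and leaves $\langle G,\delta H\rangle$. In this sum, a signed coordinate with $p_a>z_a$ contributes at least $-p_az_a=-\rho_a^2$. The other coordinates together contribute at least $-\rho\delta$. The last term has absolute value at most $\sqrt n\,\delta^2/2$. $\square$

The admissible step size is governed by the matrix

$$
M(z)=\begin{pmatrix}E&H^T\\H&0\end{pmatrix},
$$

which is linear in $z$. For $\eta>0$, it is invertible exactly when $H$ has rank $k$. With $\widetilde X=[X,0]$ and $Z=[\Lambda,W]$, we have

$$
Z=\widetilde XM^{-1},\qquad \varphi=\tfrac12\sum_i\eta_i+\tfrac12\operatorname{tr}(\widetilde XM^{-1}\widetilde X^T). \tag{8}
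$$

Put $\nu=\max(1,\|M^{-1}\|_2)$.

**Lemma 2.** *At a state with $\varphi\le\varphi_0$, we have $\nu\le C(1+1/\min_i\eta_i)$. If $\sigma>0$, then $\nu\le C_\sigma$.*

**Proof.** Suppose $Ev+H^Tw=y$ and $Hv=y'$, where $|y|^2+|y'|^2=1$. Then $w=H(y-Ev)$, so

$$
|w|\le C(1+|v|),\qquad v^TEv=v^Ty-w^Ty'\le C(1+|v|). \tag{9}
$$

Since $v^TEv\ge|v|^2\min_i\eta_i$, the first claim follows.

Now let $\sigma>0$. For any $v\in\mathbb R^n$, the identity $X=WH+R$ and Cauchy–Schwarz give

$$
|Xv|\le|W|\,|Hv|+(2\varphi_0\,v^TEv)^{1/2}. \tag{10}
$$

Let $T$ index the $k+1$ smallest entries of $\eta$. Apply (10) to a unit vector supported on $T$ and annihilated by $H$. This gives $\max_{i\in T}\eta_i\ge\sigma^2/(2\varphi_0)$, so the same lower bound holds for every $\eta_i$ outside $T$. For arbitrary $v$, it follows that

$$
|v_{T^c}|^2\le2\varphi_0\sigma^{-2}v^TEv,\qquad \sigma|v_T|\le|Xv|+|X|\,|v_{T^c}|.
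$$

Together with (10), these yield $|v|^2\le C_\sigma(v^TEv+|Hv|^2)$. For the vector in (9), we obtain $|v|^2\le C_\sigma(1+|v|)$, which proves the second claim. $\square$

**Lemma 3.** *The search in Step 2 terminates after $O(\log(C\nu))$ trials, with an absolute implied constant. Moreover,*

$$
\Delta_t\ge\tfrac14\rho_t\,|z^\tau-z(t)|,\qquad \Delta_t\ge C^{-1}\rho_t\mu_t^3. \tag{11}
$$

*If $\sigma>0$, then also $\Delta_t\ge C_\sigma^{-1}\rho_t\mu_t$.*

**Proof.** We may assume $\rho>0$. Let $\delta=z^\tau-z$ with $0<\tau\le1$. In each coordinate, $p_a\delta_a\le0$ and $|\delta_a|\le\tau|p_a|$. Therefore

$$
|\delta|\le\tau|p|,\qquad d(\tau)\ge|\delta|^2/\tau .
$$

We next bound $d(\tau)$ in terms of $\rho$. A free coordinate, or one with $p_a\le0$, contributes $\tau\rho_a^2$. A signed coordinate with $p_a>0$ contributes at least $\tau p_a\min(p_a,z_a-\ell_a)$. For $u_i$, this is at least $\tau\rho_a^2/2$. For $\eta_i$, we have $p_a\le\frac12$, so it is at least

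$$
\tau(\rho_a^2-p_a\ell_a)\ge\tau\Big(\rho_a^2-\frac{\rho^2}{4n}\Big).
$$

Summing gives $d(\tau)\ge\tau\rho^2/4$. The geometric mean of the two bounds gives $d(\tau)\ge\rho|\delta|/2$, which proves the first inequality in (11).

Put $B=M(z^\tau)-M(z)$, so that $|B|\le\sqrt2|\delta|$. By (7), if $\tau\le1/(C\nu(1+\rho))$ with $C$ sufficiently large, then $\|B\|_2\le1/(2\nu)$. Hence $M(z^\tau)$ is invertible, with inverse of norm at most $2\nu$. The resolvent identity and (8) give

$$
\varphi(z^\tau)-\varphi(z)+d(\tau)
=\tfrac12\operatorname{tr}\big(ZB\,M(z^\tau)^{-1}BZ^T\big)
\le2\nu|Z|^2|\delta|^2
\le C\nu(1+\rho)\,\tau\,d(\tau).
$$

Thus all sufficiently small steps are accepted, and the chosen step satisfies $\tau\ge1/(C\nu(1+\rho))$. By (6) and (8), $\rho\le|p|\le C\nu^2$, which bounds the number of trials. Furthermore,

$$
\Delta_t\ge\frac{\rho_t^2}{C\nu(1+\rho_t)}\ge\frac{\rho_t\mu_t}{2C\nu}.
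$$

The lower bounds in Step 1 imply $\eta_i(t)\ge\min\{\eta_i(0),\mu_t^2/(2n)\}$. Lemma 2 now gives $\nu\le C\mu_t^{-2}$ in general, and $\nu\le C_\sigma$ when $\sigma>0$. $\square$

**Theorem 1.** *For every $X$ and every initial state, the outputs of VP-SNF are feasible for (1), and $\varphi_t$ is non-increasing. If $\alpha>0$, then $J_\alpha(\widehat W(t),\widehat H(t))$ is strictly decreasing. For $0<\varepsilon<1$, a state with $\rho\le\varepsilon$ is reached within $C\varepsilon^{-4}$ iterations, and within $C_\sigma\varepsilon^{-2}$ iterations if $\sigma>0$.*

**Proof.** Feasibility follows from (5). For $\alpha>0$, the output has objective value $\varphi_t+2^{-t}$. Until the residual falls below $\varepsilon$, Lemma 3 gives $\Delta_t\ge\varepsilon^4/C$, or $\Delta_t\ge\varepsilon^2/C_\sigma$ when $\sigma>0$. Finally, $\sum_t\Delta_t\le\varphi_0$. $\square$

We turn to the limit of the iterates. Stars denote limiting quantities.

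**Lemma 4.** *Consider a sequence of states with $\varphi$ bounded and $\rho\to0$. Along a subsequence, $(z,W,\Lambda)\to(z^*,W^*,\Lambda^*)$, where $(W^*,H^*)$ satisfies (4) with multiplier $\Lambda^*$. Moreover,*

$$
R^*=\Lambda^*E^*,\qquad g^*\ge0,\qquad \eta_i^*g_i^*=0,\qquad \varphi\to F^*:=F(W^*,H^*).
$$

*Every state satisfies*

$$
\varphi(z)-F^*=\sum_i\eta_ig_i^*-\langle\Lambda^*,WH\rangle+\tfrac12\sum_i\eta_i|\lambda_i-\lambda_i^*|^2. \tag{12}
$$

**Proof.** A convergent subsequence exists by (7). The identities $R=\Lambda E$ and $\Lambda H^T=0$ pass to the limit. Since $\rho\to0$, we have $p_a^*=0$ on free coordinates, while $p_a^*\ge0$ and $z_a^*p_a^*=0$ on signed coordinates.

In particular, $|\lambda_i^*|\le1$, with equality if $\eta_i^*>0$. Hence $|r_i^*|=\eta_i^*=\lambda_i^{*T}r_i^*$. Taking $\gamma$ to be the first row of $G^*$ gives (4). Also,

$$
\varphi=\tfrac12\sum_i\eta_i(1+|\lambda_i|^2)\longrightarrow\sum_i\eta_i^*=F^*=\langle\Lambda^*,X\rangle .
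$$

To obtain (12), sum the identities

$$
\tfrac12\eta_i(1+|\lambda_i|^2)=\eta_ig_i^*+\lambda_i^{*T}r_i+\tfrac12\eta_i|\lambda_i-\lambda_i^*|^2.\qquad\square
$$

Introduce coordinates $\xi_a=\sqrt{z_a}$ for signed $a$ and $\xi_a=z_a$ for free $a$, and write $\psi(\xi)=\varphi(z)$. For signed $a$,

$$
(\partial_a\psi)^2=4z_ap_a^2\le4\max(z_a,|p_a|)\,\rho_a^2 .
$$

By (7), at states with $\varphi\le\varphi_0$ and $\rho\le1$,

$$
|\nabla\psi|\le C\rho. \tag{13}
$$

We use the following form of the Łojasiewicz inequality, which requires no regularity at the boundary.

**Proposition 2** (Kurdyka [16, Theorem 1], semialgebraic case). *Let $f$ be a positive $C^1$ semialgebraic function on a bounded open set. There are $c>0$ and $\theta\in[\frac12,1)$ such that $|\nabla f|\ge cf^\theta$ wherever $f$ is sufficiently small.*

**Theorem 2.** *For every $X$, every $\alpha\ge0$ and every initial state, $(W(t),H(t))$ converges to a KKT point $(W^*,H^*)$ of (3). The error*

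$$
\mathcal E_t=|W(t)-W^*|+|H(t)-H^*|+|\widehat W(t)\widehat H(t)-W^*H^*|+\big|J_\alpha(\widehat W(t),\widehat H(t))-F(W^*,H^*)\big|
$$

*is $O(t^{-\beta})$ for some $\beta>0$. Moreover, $\mu_t=o(t^{-1/3})$, and $\mu_t=o(t^{-1})$ if $\sigma>0$.*

**Proof.** If some $\rho_t$ is zero, the states are eventually constant and Lemma 4 proves the claims. Assume otherwise, and put $\varphi_\infty=\lim\varphi_t$ and $\epsilon_t=\varphi_t-\varphi_\infty>0$.

Apply Proposition 2 to $\psi-\varphi_\infty$ on the set where the signed coordinates are positive, $H$ has rank $k$, $\psi>\varphi_\infty$, and $\xi$ lies in a large open ball. By (13), $\min(1,\rho_t)\ge c\epsilon_t^\theta$ for large $t$. Decreasing $c$ makes this true for all $t$. Since $\epsilon_t$ decreases,

$$
\rho_t\ge\mu_t\ge c\,\epsilon_t^\theta. \tag{14}
$$

Concavity now gives

$$
\Delta_t/\rho_t=O(\epsilon_t^{1-\theta}-\epsilon_{t+1}^{1-\theta}). \tag{15}
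$$

The Gram–Schmidt map is bounded, fixes the compact set of matrices with orthonormal rows, and is smooth near that set. Hence $|z(t+1)-z(t)|=O(|z^\tau-z(t)|)$. By (11) and (15), the states have finite length and converge to some $z^*$, with

$$
|z(t)-z^*|=O(\epsilon_t^{1-\theta}).
$$

Lemma 3 and (15) also give $\sum_t\mu_t^3<\infty$, and $\sum_t\mu_t<\infty$ if $\sigma>0$. Since $\mu_t$ is non-increasing, its stated rates follow.

Choose a subsequence with $\rho_t\to0$ and apply Lemma 4. This gives a KKT point $(W^*,H^*)$ with $F^*=\varphi_\infty$. It remains to show that the whole sequence $W(t)$ converges, since its defining formula may be singular at $z^*$.

In (12), we have $g^*\ge0$ and $\langle\Lambda^*,WH\rangle=\langle\Lambda^*,W(H-H^*)\rangle$. Therefore

$$
\sum_i\eta_i(t)|\lambda_i(t)-\lambda_i^*|^2=O(\epsilon_t+|z(t)-z^*|).
$$

Now use $R-R^*=(\Lambda-\Lambda^*)E+\Lambda^*(E-E^*)$ and $W=(X-R)H^T$, together with the output rule. They give

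$$
\mathcal E_t=O\big(\epsilon_t^{(1-\theta)/2}+2^{-t}\big). \tag{16}
$$

Finally, (11) and (14) give $\Delta_t\ge c\epsilon_t^{4\theta}$. By convexity, $\epsilon_{t+1}^{1-4\theta}-\epsilon_t^{1-4\theta}$ is bounded below by a positive constant. Hence $\epsilon_t=O(t^{-1/(4\theta-1)})$. $\square$

For linear convergence we need $\theta=\frac12$. The next lemma reduces this to an estimate on the multipliers alone.

**Lemma 5.** *Suppose that a convergent sequence as in Lemma 4 satisfies $\Lambda-\Lambda^*=O(\rho)$. Then $\varphi-F^*=O(\rho^2)$.*

**Proof.** If $a$ is signed and $p_a^*>0$, then $z_a^*=0$. Eventually $\rho_a^2=z_ap_a$, so

$$
z_a=O(\rho^2)\quad\text{whenever }p_a^*>0. \tag{17}
$$

Thus the first and third terms on the right of (12) are $O(\rho^2)$. Writing $Y=WH$, we must show that $\langle\Lambda^*,Y\rangle=O(\rho^2)$.

First we prove that $Y-Y^*=O(\rho)$. The definition of $\rho$ gives $G_{ji}H_{ji}=O(\rho)$ for every entry. Hence

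$$
\lambda_i^Tx_i=\eta_i|\lambda_i|^2-\sum_jG_{ji}H_{ji}=\eta_i|\lambda_i|^2+O(\rho).
$$

If $|\lambda_i^*|=1$, this identity and its limit give $\eta_i-\eta_i^*=O(\rho)$. If $|\lambda_i^*|<1$, the same conclusion follows from (17). Since $Y=X-\Lambda E$, the claim follows.

Next, $\Lambda^*H^T=(\Lambda^*-\Lambda)H^T=O(\rho)$ and $W=YH^T=Y^*H^T+O(\rho)$. By (4), $Y^{*T}\Lambda^*=-u^*\gamma^T$. Consequently,

$$
\langle\Lambda^*,Y\rangle=\langle\Lambda^*H^T,Y^*H^T\rangle+O(\rho^2)=-(Hu^*)^T(H\gamma)+O(\rho^2). \tag{18}
$$

If $\gamma=0$, we are done. Otherwise, observe that

$$
H\gamma=-H\Lambda^{*T}W^*e_1=O(\rho),\qquad (Hu^*)\gamma^T=-HY^{*T}\Lambda^*=G+O(\rho).
$$

The rows $j\ge2$ of $G$ are $O(\rho)$, and $\gamma$ is a fixed nonzero vector. Hence $(Hu^*)_j=O(\rho)$ for $j\ge2$. For the first row, (17) gives $(H\gamma)_1=u^T\gamma=O(\rho^2)$. Every term of the inner product in (18) is therefore $O(\rho^2)$. $\square$

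We obtain the multiplier estimate by differentiating with respect to the data. The proof uses standard facts about semialgebraic sets: closure under first-order definitions, definable choice, $C^1$ cell decomposition, and the monotonicity theorem with its uniform bound on the number of pieces in a family [17].

**Lemma 6.** *There is a Lebesgue null set $\mathcal N\subset\mathbb R^{m\times n}$ with the following property. For every $X\notin\mathcal N$ and every $\kappa\in\mathbb R$, there are $c,s_0>0$ such that all states with $0<\varphi-\kappa<s_0$ satisfy*

$$
\rho^2\ge c(\varphi-\kappa).
$$

**Proof.** The set of states does not depend on $X$. For $0<s<1$, define

$$
\omega(X,\kappa,s)=\inf\{\rho(z;X)^2/s:\ z\text{ is a state},\ \varphi(z;X)=\kappa+s\},
$$

with $\inf\emptyset=\infty$. Call $(X,\kappa)$ *bad* if $\liminf_{s\downarrow0}\omega=0$. By semialgebraicity, this lower limit is then a limit. Let $\mathcal N$ be the semialgebraic set of matrices that occur in a bad pair. It suffices to show that $\mathcal N$ is null.

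Suppose it is not. Then there are a bounded open box $U$ and a bounded $C^1$ semialgebraic function $\kappa(X)$ on $U$ such that every pair $(X,\kappa(X))$ is bad. Wherever $\omega=\omega(X,\kappa(X),s)$ is finite, choose a state $z(X,s)$ semialgebraically so that

$$
\varphi(z(X,s);X)=\kappa(X)+s,\qquad \rho^2\le s(\omega+s). \tag{19}
$$

Let $\xi(X,s)$ be its square-root coordinates, and set $\xi(X,s)=0$ where $\omega=\infty$. The map $\xi$ is semialgebraic. It is bounded because $\sum_i\eta_i\le2\varphi$ and $HH^T=I$.

For fixed $s$, the map $\xi(\cdot,s)$ is $C^1$ outside a closed null set. On each axis-parallel segment in $U$, each of its coordinates has at most $N$ continuous monotone pieces, where $N$ is independent of the segment and of $s$. Integrating along these segments gives

$$
\sup_{0<s<1}\int_U|\partial_X\xi(X,s)|\,dX<\infty .
$$

Take $s_l=1/l$ for $l\ge2$. By Fatou's lemma, there is an $X\in U$ at which every $\xi(\cdot,s_l)$ is differentiable and $|\partial_X\xi(X,s_l)|$ is bounded along a subsequence. Fix this $X$ and this subsequence. By (19), the corresponding states satisfy

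$$
\rho^2=o(s_l). \tag{20}
$$

For large $l$, we have $\xi(X,s_l)\ne0$. By continuity, the first identity in (19) then holds in a neighborhood of $X$. Differentiating it and using (6) yields

$$
\Lambda+(\partial_X\xi)^T\nabla\psi=\nabla\kappa(X).
$$

By (13), $\Lambda=\nabla\kappa(X)+O(\rho)$. Pass to a further subsequence as in Lemma 4. Its limit has $\Lambda^*=\nabla\kappa(X)$ and $F^*=\kappa(X)$. Lemma 5 now gives $s_l=\varphi-F^*=O(\rho^2)$, contradicting (20). $\square$

**Theorem 3.** *Let $1\le k<\min(m,n)$. There is a null set of matrices, depending only on $m,n,k$, outside which the following holds. For every $\alpha\ge0$ and every initial state, there is $q\in(0,1)$ such that the error in Theorem 2 satisfies*

$$
\mathcal E_t=O(q^t).
$$

**Proof.** Exclude $\mathcal N$ and the set where $\sigma=0$. The latter is null because $k+1\le\min(m,n)$. If the states are eventually constant, the claim is immediate.

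Otherwise, Lemma 6 with $\kappa=\varphi_\infty$ gives (14) with $\theta=\frac12$. Lemma 3 then gives $\Delta_t\ge C_\sigma^{-1}\rho_t\mu_t\ge c\epsilon_t$. Thus $\epsilon_t$ decays geometrically, and (16) completes the proof. $\square$

## 4 Comparison with L21 SNF

We now show that the original updates have to be changed.

The algorithm displayed in [1] computes both updates in (2) from the old factors, and this version need not be monotone. Take $X=1$, $W=1/100$, $H=1$ and $0\le\alpha\le1$. The next iterate has $H=10$ and $W=1/(1+0.99\alpha)>1/2$. The objective rises from below $1$ to above $4$.

We therefore apply the two updates in turn and recompute $D$ before each, so that both theorems of [1] apply. The matrix $D$ cancels from the $H$-update. What remains is the update of [2], which does not increase any individual $|r_i|$. We use the natural conventions that zero entries of $H$ stay zero and that a zero residual is kept as an equality constraint in the $W$-update.

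**Theorem 4.** *Let $m=k=2$ and $n=3$. For every $\alpha\ge0$, there is a nonempty open set of triples $(X,W(0),H(0))$, with $H(0)>0$, on which the following statements hold.*

1. *Under the alternating updates (2), the loss $\|X-WH\|_{2,1}$ is always at least $1/2$. The iterates are bounded, and no accumulation point is a KKT point of (1).*
2. *Under VP-SNF, started from the orthonormalized $H(0)$ and $\eta_i(0)=|r_i(0)|+1/10$, the objective (1) tends to its global infimum $0$.*

**Proof.** Put $A=2+\alpha$ and $L=32A^{3/2}$. Take the triple, with $H(0)>0$, sufficiently close to

$$
X^\circ=\begin{pmatrix}2L&L&2\\L&2L&-1\end{pmatrix},\qquad W^\circ=I,\qquad H^\circ=\begin{pmatrix}2L&L&2\\L&2L&0\end{pmatrix}.
$$

In particular, require $|x_3-(2,-1)^T|\le1/20$ and $J_\alpha(W(0),H(0))\le A$. A subscript $S$ denotes the first two columns.

Fix $\varepsilon_0>0$ so small that, whenever $X_S$ and $H_S$ are within $\varepsilon_0$ of $H_S^\circ$ and $|r_1|+|r_2|\le\varepsilon_0$, we have

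$$
H_S>0,\qquad \sigma_{\min}(H_S)\ge L/2,\qquad \|W-I\|_2\le1/10 .
$$

This is possible because $W=(X_S-R_S)H_S^{-1}$. Call a pair *trapped* if it meets these conditions and has $H\ge0$ and $J_\alpha\le A$.

A trapped pair has $|h_3|\le(|x_3|+A)/0.9\le3A$. It also has $|r_3|\ge1/2$. Otherwise $|h_3|\le3.1$, so the second coordinate of $Wh_3$ would be at least $-0.31$, while that of $x_3$ is at most $-0.95$.

Consider the $H$-update from a trapped pair. After cancelling $D$, the numerator minus the denominator is $(W^Tr_i)_j$, and the denominator is at least $\Omega_{jj}H_{ji}\ge0.81H_{ji}$. Since $|\sqrt{1+y}-1|\le|y|$, the column $h_i$ moves by at most $2|r_i|$ for $i=1,2$.

Next consider the $W$-update from a trapped pair, with new basis $W^+$ and new residuals $r_i^+$. Its weighted least-squares problem gives multipliers satisfying

$$
r_i^+=|r_i|\lambda_i,\qquad \Lambda H^T=\alpha W^+,\qquad \sum_i|r_i||\lambda_i|^2+\alpha|W^+|^2\le2A.
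$$

Thus $|\lambda_3|\le2\sqrt A$ and $\alpha|W^+|\le2A$. From $\Lambda_SH_S^T=\alpha W^+-\lambda_3h_3^T$, we obtain

$$
|\Lambda_S|\le\frac{2A+6A^{3/2}}{L/2}\le\frac12 .
$$

Each sweep therefore reduces $|r_1|+|r_2|$ by a factor of at least two. The total movement of $H_S$ is at most $4(|r_1(0)|+|r_2(0)|)$, and $J_\alpha$ does not increase. For a sufficiently small initial neighborhood, induction shows that all iterates are trapped. This proves boundedness and the lower bound on the loss.

Suppose an accumulation point were a KKT point of (1). Its $W$ is invertible, so Proposition 1 forces $\alpha=0$. Complementarity and $H_S>0$ give $\lambda_1=\lambda_2=0$. Since $r_3\neq0$, we have $|\lambda_3|=1$, and $\Lambda H^T=0$ forces $h_3=0$. Then $\lambda_3=x_3/|x_3|$, so $(W^T\lambda_3)_1>0$. This contradicts $W^T\Lambda\le0$ and proves the first statement.

For the second statement, $\varphi_0\le\sum_i\eta_i(0)<3/2$ in a sufficiently small neighborhood. The limit $Y^*=W^*H^*$ from Theorem 2 therefore has loss below $3/2$. It follows that $Y^*_S$ is invertible and that the first row of $Y^*$ is positive.

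By (4), $H^*\gamma=-H^*\Lambda^{*T}W^*e_1=0$, so $Y^*\gamma=0$. As $\gamma\ge0$, this forces $\gamma=0$. Since $W^*$ is invertible, (4) now gives $\Lambda^*=0$, and hence $F^*=0$. $\square$

## 5 Discussion

VP-SNF strengthens the monotonicity guarantee of [1] to convergence of the whole sequence for all data, and to linear convergence for almost all data. Both statements hold from every initialization and allow exactly fitted columns. Theorem 4 shows that the original updates do not in general reach stationary points.

The stationarity of the limit is expressed by (4), because (1) itself has no nontrivial KKT points when $\alpha>0$. For the same reason, $\alpha$ affects only the scale of our output. When $\alpha=0$, we prove monotonicity for the proxy loss only. We do not claim that the limit is a global minimizer in general, and the rates in Theorems 2 and 3 have non-explicit constants. Bounding the linear rate by a condition number of $X$, and testing the method numerically, remain to be done.
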